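\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}[1]{e^{(#1)}}
\newcommand{\f}[2]{f^{(#1,#2)}}
\newcommand{\vp}{\varepsilon}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On Pinelis's counterexample for the tails of normalized
Rademacher sums: a proof by hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinelis proved that equal weights do not maximize the probability that a
normalized Rademacher sum is at least $\sqrt{37/5}$. He used the
Berry--Esseen inequality with an explicit constant and a computer evaluation
of $50640$ binomial tails. We prove the same statement using a geometric
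series, Stirling's formula, and eight binomial coefficients.

\medskip\noindent
\textbf{AMS subject classifications:} Primary 60E15; secondary 60G50.

\noindent
\textbf{Keywords:} Rademacher sums, binomial tails, Edelman's conjecture.
\end{abstract}

Let $\vp_1,\vp_2,\dots$ be independent random signs, each uniform on
$\{-1,1\}$. For $a$ in the unit sphere $\Sigma$ of $\ell^2$, write
$a\cdot\vp:=\sum_i a_i\vp_i$. Denote by $\e j\in\Sigma$ the sequence whose
first $j$ terms equal $1/\sqrt j$ and whose other terms vanish. This note
compares the functions
\[
 M(x):=\sup_{a\in\Sigma}\P(a\cdot\vp\ge x)
 \quad\text{and}\quad
 M^=(x):=\sup_{j\in\N}\P\big(\e j\cdot\vp\ge x\big),
\]
where $x\in\R$ and $\N:=\{1,2,\dots\}$.

According to a conjecture attributed to Edelman (see \cite{pinelis}), they
coincide. Zhubr \cite{zhubr} refuted the version in which the number of
summands is bounded. The conjecture itself was refuted by Pinelis
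\cite[Proposition~1]{pinelis}, by means of one of the sequences
\[
 \f nt:=\Big(\underbrace{\sqrt{\tfrac{1-t^2}n},\dots,\sqrt{\tfrac{1-t^2}n}}_n,
 \,t,0,0,\dots\Big)\in\Sigma,\qquad n\in\N,\quad 0<t<1.
\]

\begin{proposition}[Pinelis]\label{prop:main}
If $n=10$, $x=\sqrt{37/5}$, and $t=\sqrt{5/37}$, then
\begin{equation}\label{eq:main}
 M(x)\ge\P\big(\f nt\cdot\vp\ge x\big)>M^=(x).
\end{equation}
\end{proposition}

The difficulty is to bound the infinitely many tails that enter $M^=(x)$.
In \cite{pinelis}, those with $j>50640$ are handled by the Berry--Esseen
inequality with Shevtsova's constant $0.4748$ \cite{shevtsova}, and the others
by a Mathematica computation lasting some 20 minutes. We know of no other
proof in the literature.

The proof below needs neither of these ingredients. We group the tails by the
number $r$ of minus signs that they allow, and keep only the shortest sum in
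each group. For $r\ge x^2$ that sum has at most $4r$ terms, and this leads to
one closed-form bound for all such $r$. When $x^2=37/5$, only $r=0,\dots,7$
remain.

The tools are classical. The comparison of a binomial tail with a geometric
series is in Feller \cite[Section~VI.3]{feller}. Its combination with
Stirling's formula, \eqref{eq:stirling} below, is also known; see
\cite{ZLH} and the references there for bounds of this kind. A similar
grouping of the values of $j$ was used by Hendriks and van Zuijlen \cite{HvZ}
for thresholds $x\le1$. What is added here is the use of these tools to get a
bound that is uniform in $j$ and sharp enough for \eqref{eq:main}. The only
result we quote is Stirling's formula, in the form
\cite[Section~II.9]{feller}
\begin{equation}\label{eq:s}
 s_m:=\frac{m!}{\sqrt{2\pi m}\,(m/e)^m}
 \quad\text{decreases to $1$ as $m$ runs through $\N$.}
\end{equation}

Given $x>0$ and an integer $r\ge0$, let $j_r$ be the least $j\in\N$ such that
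$j-2r\ge x\sqrt j$. In particular, $j_r>2r$. Put
\[
 B_r:=\frac{j_r-r}{j_r-2r}\binom{j_r}{r}2^{-j_r}
 \quad\text{and}\quad
 Q(x):=\sqrt{\frac{3}{2\pi x^2}}\,\Big(\frac{16}{27}\Big)^{x^2}.
\]

\begin{lemma}\label{lem}
Let $0<x\le\sqrt{12}$. Then $M^=(x)\le\sup_{r\ge0}B_r$, and $B_r\le Q(x)$
for all integers $r\ge x^2$.
\end{lemma}

\begin{proof}
Take any $j$ with $\P(\e j\cdot\vp\ge x)>0$, and let $r\ge0$ be the largest
integer with $j-2r\ge x\sqrt j$. The event $\{\e j\cdot\vp\ge x\}$ says that
at most $r$ of the first $j$ signs are negative. Since $j_r\le j$, it implies
that at most $r$ of the first $j_r$ signs are negative. Also,
$\binom{j_r}{i-1}\big/\binom{j_r}{i}=\frac{i}{j_r-i+1}\le\frac r{j_r-r}<1$
for $1\le i\le r$. Hence
\[
 \P\big(\e j\cdot\vp\ge x\big)
 \le2^{-j_r}\sum_{i=0}^r\binom{j_r}{i}
 \le2^{-j_r}\binom{j_r}{r}\Big(1-\frac r{j_r-r}\Big)^{-1}=B_r,
\]
which is the first assertion.

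Now let $r\ge x^2$. Then $4r-2r\ge x\sqrt{4r}$, so $j_r\le4r$. Writing
$j:=j_r$ and $u:=1-2r/j$, we have
\[
 0<u\le\tfrac12\quad\text{and}\quad ju^2\ge x^2.
\]
By \eqref{eq:s}, $s_j\le s_rs_{j-r}$. Therefore
\begin{equation}\label{eq:stirling}
\begin{split}
 B_r&\le\frac{j-r}{j-2r}\sqrt{\frac{j}{2\pi r(j-r)}}\;
        (1-u)^{-r}(1+u)^{-(j-r)}\\
    &=\frac1{\sqrt{2\pi ju^2}}\sqrt{\frac{1+u}{1-u}}\;e^{-ju^2h(u)},
\end{split}
\end{equation}
where
\[
 h(u):=\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}{2u^2}
      =\sum_{i=0}^\infty\frac{u^{2i}}{(2i+1)(2i+2)}>0.
\]
Since $ju^2\ge x^2$, it follows that
\[
 B_r\le\frac{e^{g(u)}}{\sqrt{2\pi x^2}},\quad\text{where}\quad
 g(u):=\frac12\ln\frac{1+u}{1-u}-x^2h(u).
\]
For $i\ge1$ we have $\frac{2i}{(2i+1)(2i+2)}\le\frac16$, this being
equivalent to $(2i-1)(i-1)\ge0$. So $h'(u)\le\frac{u}{6(1-u^2)}$, and
\[
 g'(u)\ge\frac{1-x^2u/6}{1-u^2}\ge0\quad\text{for }0<u\le\tfrac12,
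\]
because $x^2\le12$. As $h(\frac12)=\ln\frac{27}{16}$, we conclude that
$B_r\le e^{g(1/2)}/\sqrt{2\pi x^2}=Q(x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The first inequality in \eqref{eq:main} holds because $\f nt\in\Sigma$.
We have $\f nt=(4,\dots,4,5,0,\dots)/\sqrt{185}$ and $x=37/\sqrt{185}$, so
the event in \eqref{eq:main} is
\[
 4(\vp_1+\dots+\vp_{10})+5\vp_{11}\ge37.
\]
It occurs exactly when $\vp_{11}=1$ and at most one of
$\vp_1,\dots,\vp_{10}$ is negative. Its probability is thus $11/2^{11}$.

For $r\le7$ we evaluate $B_r$ directly; the last row of the table is rounded
up. Since $(j-2r)/\sqrt j$ increases with $j$, each $j_r$ is confirmed by
noting that $5(j-2r)^2\ge37j$ holds at $j=j_r$ and fails at $j=j_r-1$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|cccccccc}
 r&0&1&2&3&4&5&6&7\\ \hline
 j_r&8&12&15&18&21&24&26&29\\
 \frac{j_r-r}{j_r-2r}&1&\frac{11}{10}&\frac{13}{11}&\frac{15}{12}
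   &\frac{17}{13}&\frac{19}{14}&\frac{20}{14}&\frac{22}{15}\\
 \binom{j_r}{r}&1&12&105&816&5985&42504&230230&1560780\\
 2^{11}B_r&8&6.6&7.8&8.0&7.7&7.1&10.1&8.8
\end{array}
\]
For $r\ge8$, Lemma~\ref{lem} gives
\[
 2^{11}B_r\le2^{11}\sqrt{\frac{15}{74\pi}}\,\Big(\frac{16}{27}\Big)^{37/5}
 <2^{11}\cdot\frac{0.255}{48}=10.88.
\]
Here we used $\pi>3.14$ and $(27/16)^{37/5}>48$. The latter is equivalent to
$3^{53}>2^{84}$, and indeed $53\ln3>58.225>84\ln2$. By the first assertion of
Lemma~\ref{lem}, $M^=(x)\le10.88/2^{11}<11/2^{11}$.
\end{proof}

The table captures an arithmetic feature of the example. At the slightly
smaller threshold $\sqrt{81/11}=\sqrt{7.36\ldots}$, the tail of
$\e{11}\cdot\vp$ is $12/2^{11}$, which would be too large. This competitor is
excluded by the entry $j_1=12$, that is, by the inequality $405<407$.

As explained in \cite{pinelis}, the example is the case $n=10$ of Zhubr's
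family
\[
 x=x_n:=\sqrt{n-3+4/n},\qquad t=1/x_n,
\]
and Pinelis also verified \eqref{eq:main} by computer for $n=8$ and $n=9$.
Lemma~\ref{lem} covers these two cases as well. The event in \eqref{eq:main}
is now
\[
 (n-2)(\vp_1+\dots+\vp_n)+n\vp_{n+1}\ge(n-2)^2+n,
\]
and its probability is $(n+1)/2^{n+1}$, as before. The relevant values, with
the last two columns rounded up, are
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|l|l|c}
 n&x_n^2&j_r\ \ (0\le r<x_n^2)&2^{n+1}B_r\ \ (0\le r<x_n^2)&2^{n+1}Q(x_n)\\
 \hline
 8&\frac{11}2&6,10,13,16,18,21&8,\,5.7,\,6.0,\,5.7,\,8.4,\,7.3&8.5\\
 9&\frac{58}9&7,11,14,17,20,22,25&8,\,6.2,\,6.9,\,6.8,\,6.4,\,9.2,\,7.9&9.6
\end{array}
\]
In each row the entries of those two columns are less than $n+1$, which gives
\eqref{eq:main}.

The cases $n=11,\dots,15$ were left open in \cite{pinelis} and are not decided
here. Already for $n=11$ one has $2^{12}Q(x_{11})\approx12.3>12$, so that
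Lemma~\ref{lem} as stated does not suffice.

\end{document}
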